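# A SLATER THEOREM FOR AUGMENTED LAGRANGIAN METHODS WITH MOMENT MAP CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for the safeguarded augmented Lagrangian method usually assume that the limit point is feasible and satisfies a constraint qualification at least as strong as Abadie's. We remove both assumptions for a class of nonconvex problems whose feasible sets may be singular. The abstract set is a manifold, the objective is any $C^2$ function, and the constraints are components of a proper moment map, with an invariant norm on the equalities and central inequalities. Closed spatial chains, complex tight frames, quantum marginals and commuting symmetric matrices are examples. If the subproblem solutions pass a curvature test, then every limit point globally minimizes the infeasibility. If, in addition, one feasible point satisfies the inequalities strictly and fulfills Abadie's condition, then every limit point is a KKT point and the multipliers are bounded along convergent subsequences. When some feasible point satisfies the inequalities strictly, this Slater-type condition is also necessary for the conclusion to hold for all objectives. For feasible problems defined by a torus action, all limit points are Bouligand stationary without any constraint qualification.

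## 1. Introduction

Many optimization problems are posed on a manifold that is easy to handle, such as a set of rotations or of orthonormal frames, and have further constraints that must be penalized. We study

$$
\text{Minimize } f(x)\quad\text{s. t. } h(x)=0,\quad g(x)\leqslant 0,\quad x\in X, \tag{1.1}
$$

where $X\subset\mathbb R^n$ is a closed subset and a smooth submanifold without boundary, $f$ is $C^2$, and $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ are smooth. The feasible set is denoted by $\Omega$.

The convergence theory of the safeguarded augmented Lagrangian method (ALM) has advanced by weakening the constraint qualification required at a limit point [1, 5, 3]. Fazzio, Sánchez and Schuverdt [9] extended this theory to abstract set constraints through the PAKKT regular condition, and they singled out the rotation group and the Stiefel and Grassmann manifolds for further study. More recently, the error bound was identified as the weakest condition that keeps the multipliers of the first-order method bounded. This result of Andreani et al. is recalled and extended in [11]. Second-order versions of the method are analyzed in [2, 4].

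This theory leaves two gaps. A limit point may be infeasible, even when $\Omega\neq\emptyset$. Moreover, the conditions just mentioned imply Abadie's condition at the limit point (see [9, Theorem 4.7]), so they exclude singularities as simple as the vertex of a quadratic cone. Convex constraints have neither difficulty. Stationary points of their infeasibility are global minimizers, and a single Slater point qualifies the whole feasible set.

We show that both properties of convex constraints extend to the *moment systems* of Definition 2.4. For an ALM whose subproblem Hessians are bounded from below at the accepted points, we prove the following.

1. Every limit point globally minimizes the infeasibility (Theorem 5.2).
2. Suppose that one feasible point satisfies $g<0$ and Abadie's condition. Then every limit point is a Karush–Kuhn–Tucker (KKT) point and is approached with bounded multipliers, including limit points at which Abadie's condition fails (Theorem 5.3).
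3. If some feasible point satisfies $g<0$, that hypothesis cannot be weakened. The method yields KKT points for all objectives exactly when local minimizers are KKT points for all objectives (Theorem 5.3).
4. If the group is a torus and $\Omega\ne\emptyset$, every limit point is Bouligand stationary (Theorem 5.5).

The objective need not share any symmetry with the constraints.

The geometry behind item 1 is essentially due to Kirwan [12]. Needham and Shonkwiler [17] applied moment maps to the construction of frames by gradient descent. Levin, Kileel and Boumal [16] use second-order stationarity to pass through singularities when the objective factors through a smooth parametrization, which we do not assume. The singularities of moment map level sets are described in [7, 18], and Lerman [15] derived a gradient Łojasiewicz inequality from the local normal form. Index conditions at abnormal points are classical [8]. To our knowledge, the new ingredient is Theorem 3.1(ii): one qualified point forces the constraint violation to be bounded linearly by the gradient and the negative curvature of the infeasibility, on every compact set.

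Section 2 contains definitions and two cited results from symplectic geometry. Section 3 proves the main inequality, and Section 4 compares our hypothesis with other constraint qualifications. The ALM is analyzed in Section 5. Section 6 treats prescribed row norms on complex and real Stiefel manifolds. Section 7 lists some open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $v_+$ for the componentwise positive part. On a complex vector space, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product and $\mathrm i$ is the imaginary unit. The same brackets denote dual pairings. Derivatives on a manifold are intrinsic: $D$ is the differential, and $\nabla$, $\nabla^2$ are the Riemannian gradient and Hessian. We put

$$\mathcal L(x,\lambda,\mu)=f(x)+\lambda^th(x)+\mu^tg(x),\qquad \mathcal P(x)=\tfrac12\|h(x)\|^2+\tfrac12\|g(x)_+\|^2 .$$

## 2. Preliminaries and definitions

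For $x\in\Omega$, let $T_\Omega(x)$ be the tangent cone, and let $L_\Omega(x)$ be the cone of vectors $d\in T_X(x)$ such that $Dh(x)d=0$ and $Dg_j(x)d\leqslant0$ for all active $j$.

**Definition 2.1.** A point $x\in\Omega$ is a *KKT point* if $\nabla\mathcal L(x,\lambda,\mu)=0$ and $\mu^tg(x)=0$ for some $\lambda$ and some $\mu\geqslant0$. It is *Bouligand stationary* if $Df(x)d\geqslant0$ for all $d\in T_\Omega(x)$. *Abadie's condition* is $T_\Omega(x)=L_\Omega(x)$, and *Guignard's condition* is the equality of the polars of these cones.

Since $X$ is a manifold, the KKT and Abadie conditions agree with those of [9].

**Definition 2.2.** For a $C^2$ function $F$ on a Riemannian manifold, set

$$\operatorname{neg}F(x)=\max\{0,-\lambda_{\min}(\nabla^2F(x))\},\qquad R_F(x)=\|\nabla F(x)\|+\operatorname{neg}F(x).$$

If $F\geqslant0$, a zero $x$ of $F$ is *qualified* when the tangent cone to $F^{-1}(0)$ at $x$ equals $\ker\nabla^2F(x)$.

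For $F=\frac12\|c\|^2$, a zero is qualified exactly when the system $c=0$ satisfies Abadie's condition there.

**Remark 2.3.** The function $R_F$ is continuous, $R_{F+G}\leqslant R_F+R_G$, and $R_{tF}=tR_F$ for $t>0$. The Hessians for two metrics differ by a term linear in $DF$, so a change of metric alters $R_F$ locally by at most a constant factor. A submersion $\pi$ is locally a projection. Hence the following pass in both directions between $F$ and $F\circ\pi$: the vanishing of $R_F$, a local inequality $\sqrt F\leqslant CR_F$, the property of being a qualified zero, the rank of the Hessian at a zero, and the local smoothness of the zero set.

Let $K$ be a compact connected Lie group with Lie algebra $\mathfrak k$. A *Hamiltonian $K$-manifold* is a symplectic $K$-manifold $M$ with an equivariant *moment map* $J:M\to\mathfrak k^*$, meaning that $\langle J,\xi\rangle$ is a Hamiltonian for the vector field generated by $\xi\in\mathfrak k$. A unitary representation $V$ is an example, with $\langle J_V(w),\xi\rangle=\frac12\langle \mathrm i\xi w,w\rangle$. Coadjoint orbits are examples with $J$ the inclusion, and moment maps add under products [10].

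**Definition 2.4.** The triple $(X,h,g)$ is a *moment system* if there are a connected Hamiltonian $K$-manifold $M$ with proper moment map $J$, a surjective submersion $\pi:X\to M$, elements $\xi_i,\zeta_j\in\mathfrak k$ and real numbers $b_i,c_j$ such that

$$h_i=\langle J\circ\pi,\xi_i\rangle-b_i,\qquad g_j=\langle J\circ\pi,\zeta_j\rangle-c_j\quad\text{on }X,$$

the $\zeta_j$ are central, and the form $\eta\mapsto\sum_i\langle\eta,\xi_i\rangle^2$ is $K$-invariant. The system is *abelian* if $K$ is a torus. In that case the last two requirements are automatic.

**Example 2.5.** The following are moment systems. Matrix equations are written in a Frobenius-orthonormal basis.

(a) *Closed chains.* Take $X=SO(3)^N$ and $h(x)=\sum_l x_la_l-b$, with nonzero $a_l\in\mathbb R^3$. Here $M$ is a product of spheres and $K=SO(3)$.

(b) *Diagonal constraints.* Take for $X$ the Hermitian matrices with a given spectrum, for instance a complex Grassmannian, and impose any affine equalities and inequalities on the diagonal. One may also take the complex Stiefel manifold, with $\pi(x)=xx^*$. These systems are abelian.

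(c) *Marginals.* Take the unit sphere of $\mathbb C^{N_1}\otimes\dots\otimes\mathbb C^{N_r}$ and prescribe the reduced density matrix of each factor. Here $M$ is the projective space and $K=\prod_l U(N_l)$.

(d) *Commuting matrices.* Take the space of pairs of real symmetric $N\times N$ matrices and $h(A,B)=AB-BA$. Here $SO(N)$ acts on $A+\mathrm iB$ by conjugation. Adding the circle of scalars to the group makes $J$ proper.

**Definition 2.6.** An *energy* is a function $\Phi=q\circ J$ on a Hamiltonian $K$-manifold $M$, where $q$ is an invariant positive semidefinite quadratic form on $\mathfrak k^*$. It is *global* if $M$ is connected and $J$ is proper. It is a *model energy* if $M=V$ is a unitary representation and $J=J_V$.

We use two known theorems. The first is the normal form of Marle and of Guillemin and Sternberg.

**Proposition 2.7** (see [15, Section 2]). *Let $x\in M$, and let $H$ be the identity component of its stabilizer. Regard $\mathfrak h^*$ as a subspace of $\mathfrak k^*$ through an invariant inner product. There are a unitary representation $V$ of $H$, an $H$-invariant subspace $E\subset\mathfrak k^*$, and smooth coordinates $(y,\nu,w)\in\mathbb R^{\dim Kx}\times E\times V$ centered at $x$, such that $J(y,\nu,w)$ lies in the coadjoint orbit of $J(x)+\nu+J_V(w)$.*

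**Proposition 2.8** ([13, Proposition 2.1, Theorems 2.2 and 4.2]). *Suppose that $M$ is connected and $J$ is proper. Let $\psi(x)$ be the point at which the orbit of $J(x)$ meets a fixed closed Weyl chamber. Then $\psi(M)$ is convex, the map $\psi:M\to\psi(M)$ is open, and the preimages of convex sets under $\psi$ are connected.*

We treat the inequalities with *complex* slack variables. On $\hat X=X\times\mathbb C^p$, put

$$\hat h(x,s)=\big(h(x),\,g_1(x)+|s_1|^2,\dots,g_p(x)+|s_p|^2\big),\qquad \Psi=\tfrac12\|\hat h\|^2 .$$

Note that $\min_s\Psi(x,s)=\mathcal P(x)$. The next lemma combines the shifting trick [10] with the construction underlying symplectic cuts [14].

**Lemma 2.9.** *For a moment system there are a global energy $\Phi$ on a manifold $\tilde M$, a constant $c_0\geqslant0$, and surjective submersions $\pi_1:Y\to\hat X$, $\pi_2:Y\to\tilde M$ such that $\Psi\circ\pi_1=\Phi\circ\pi_2+c_0$. If $\Omega\ne\emptyset$, then $c_0=0$.*

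*Proof.* Let $\Xi\eta=(\langle\eta,\xi_i\rangle)_i$, and write $b=\Xi\beta+b'$ with $b'\perp\operatorname{Im}\Xi$. Let $\mathcal O$ be the coadjoint orbit of $\beta$, with its symplectic form reversed. The group $K\times U(1)^p$ acts on $\tilde M=M\times\mathcal O\times\mathbb C^p$ with the proper moment map

$$\tilde J(z,\eta,s)=\Big(J(z)-\eta,\ \big(|s_j|^2-c_j+\langle\beta,\zeta_j\rangle\big)_j\Big).$$

The form $q(\eta,t)=\frac12\|\Xi\eta\|^2+\frac12\sum_j(\langle\eta,\zeta_j\rangle+t_j)^2$ is invariant. Take $\Phi=q\circ\tilde J$ and $Y=K\times\hat X$. Let $\pi_1$ be the projection and $\pi_2(\kappa,x,s)=(\kappa\pi(x),\kappa\beta,s)$. The identity holds with $c_0=\frac12\|b'\|^2$, and $b'=0$ if $h$ has a zero on $X$. $\square$

## 3. A second-order inequality for the infeasibility

This section proves the following result.

**Theorem 3.1.** *Let $\Phi$ be a global energy.*

(i) *If $R_\Phi(x)=0$, then $x$ is a global minimizer of $\Phi$.*

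(ii) *If $\Phi$ has a qualified zero, then for every compact set there is a constant $C$ such that, on that set,*
$$\sqrt{\Phi}\leqslant C\big(\|\nabla\Phi\|+\operatorname{neg}\Phi\big).$$

We first reduce an energy near a zero to a model energy.

**Lemma 3.2.** *Let $x$ be a zero of an energy $\Phi$. There are coordinates $(y,u,w)$ centered at $x$ in which*

$$\Phi=\tfrac12\|u\|^2+\varphi(w), \tag{3.1}$$

*where $\varphi$ is a model energy on a space $V$ of real dimension at most $\dim M-\dim Kx$. Moreover:*

(a) *A zero $(y,0,w)$ of $\Phi$ is qualified if and only if $w$ is a qualified zero of $\varphi$.*

(b) *The point $x$ is qualified if and only if $\varphi\equiv0$. Hence the qualified zeros form an open subset of $\Phi^{-1}(0)$.*

(c) *If $x$ locally maximizes $\operatorname{rank}\nabla^2\Phi$ on $\Phi^{-1}(0)$, then $\Phi^{-1}(0)$ is a submanifold near $x$.*

*Proof.* Write $q=\frac12\|\Xi\cdot\|^2$ with $\Xi$ linear. Since $\Xi J(x)=0$, Proposition 2.7 gives $\Phi=\frac12\|\Xi\nu+\Xi J_V(w)\|^2$. Let $\Pi$ be the orthogonal projector onto $\Xi E$. Replace $\nu$ by $u=\Xi\nu+\Pi\Xi J_V(w)$ and by the component of $\nu$ in $E\cap\ker\Xi$, which we append to $y$. This yields (3.1) with $\varphi=q'\circ J_V$, where

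$$q'(\eta)=\tfrac12\|(I-\Pi)\Xi\eta\|^2=\min_{\nu\in E}q(\nu+\eta).$$

The form $q'$ is $H$-invariant because $q$ and $E$ are.

Item (a) follows from (3.1). At the origin, $\nabla^2\varphi$ vanishes and the closed cone $\varphi^{-1}(0)$ is its own tangent cone. This gives (b).

For (c), write $\varphi=\frac12\|Q\|^2$ with $Q$ homogeneous quadratic. The rank hypothesis gives $DQ(w)=0$ at all small zeros of $Q$, hence at all zeros. Conversely, $DQ(w)=0$ implies $2Q(w)=DQ(w)w=0$. Thus $Q^{-1}(0)$ is the linear subspace $\{w:DQ(w)=0\}$. $\square$

Now let $\varphi$ be a model energy for a group $H$ acting on $V$. Then $\varphi=\frac12\|Q\|^2$ with $Q_l(w)=\langle A_lw,w\rangle$, where each $A_l$ is Hermitian and $\mathrm iA_l$ is an infinitesimal generator of the action. With $\lambda=Q(w)$ and $A=\sum_l\lambda_lA_l$, we have

$$\nabla\varphi(w)=2Aw,\qquad \nabla^2\varphi(w)[d,e]=2\langle Ad,e\rangle+\langle DQ(w)d,DQ(w)e\rangle. \tag{3.2}$$

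Both $H$ and the nonzero complex scalars preserve the set of qualified zeros. The next lemma is a group version of the choice of phase in the usual proof of the Toeplitz–Hausdorff theorem.

**Lemma 3.3.** *Given $w\in V$, every $H$-orbit contains a point $z$ such that*

$$DQ(w)(\mathrm iz)=0\quad\text{and}\quad DQ(z)(\mathrm iw)=0. \tag{3.3}$$

*Proof.* Let $z$ maximize $\langle w,\cdot\rangle$ on the orbit. Then $\langle w,\mathrm iA_lz\rangle=0$ for all $l$. The $l$-th components of the two vectors in (3.3) are $2\langle w,\mathrm iA_lz\rangle$ and its negative. $\square$

**Lemma 3.4.** *A zero $z$ of $\varphi$ is qualified if and only if*

$$Q(\ker DQ(z))\subset\operatorname{Im}DQ(z). \tag{3.4}$$

*Proof.* Let $z$ be qualified and $d\in\ker DQ(z)$. There are $t_k\downarrow0$ and $d_k\to d$ with $Q(z+t_kd_k)=0$. Then $Q(d_k)=-DQ(z)d_k/t_k$ belongs to $\operatorname{Im}DQ(z)$, and so does its limit $Q(d)$.

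Conversely, assume (3.4). Apply Lemma 3.2 to $\varphi$ at $z$, obtaining a model energy $\varphi'$ on $V'$. Given $v\in V'$, let $d$ be the tangent vector at $z$ with coordinates $(0,0,v)$. It lies in $\ker\nabla^2\varphi(z)=\ker DQ(z)$. Choose $e$ with $DQ(z)e=-Q(d)$. Then $Q(z+td+t^2e)=O(t^3)$, so $\varphi=O(t^6)$ along this curve. By (3.1), we also have $\varphi\geqslant t^4\varphi'(v)+O(t^5)$ along it. Hence $\varphi'\equiv0$, and $z$ is qualified. $\square$

**Lemma 3.5.** *Suppose that the model energy $\varphi$ has a qualified zero. Then:*

(a) *The qualified zeros are dense in $\varphi^{-1}(0)$.*

(b) *If $\nabla^2\varphi(w)$ is positive semidefinite, then $\varphi(w)=0$.*

*Proof.* Given $w\in V$, use Lemma 3.3 to choose a qualified zero $z$ satisfying (3.3).

(a) Suppose that $Q(w)=0$. By (3.3), $z_t=\mathrm iz+tw$ is a zero for every real $t$. It is qualified for small $|t|$, by Lemma 3.2(b). The matrix $DQ(z_t)$ is affine in $t$. Therefore, outside a finite set of values of $t$, the orthogonal projectors $P_t$ onto its kernel and $P_t'$ onto the orthogonal complement of its image are rational functions of $t$.

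Condition (3.4) says that the quadratic map $P'_t\circ Q\circ P_t$ vanishes. Its coefficients are rational in $t$ and vanish for infinitely many $t$, so they vanish identically. Thus $z_t$ is qualified for all large $t$. So is $z_t/t$, which tends to $w$.

(b) By (3.2) and (3.3), $\nabla^2\varphi(w)[\mathrm iz,\mathrm iz]=2\lambda^tQ(z)=0$. A null vector of a positive semidefinite form belongs to its kernel. Hence $\langle A\,\mathrm iz,e\rangle=0$ for all $e$, that is, $Az=0$. This says that $\lambda\perp\operatorname{Im}DQ(z)$.

On the other hand, $\mathrm iw\in\ker DQ(z)$, so (3.4) gives $\lambda=Q(\mathrm iw)\in\operatorname{Im}DQ(z)$. Therefore $\lambda=0$. $\square$

Item (b) does not require $w$ to be a critical point. We now make it quantitative.

**Proposition 3.6.** *If the model energy $\varphi=\frac12\|Q\|^2$ has a qualified zero, there is $C$ such that $\|Q(w)\|\leqslant C\operatorname{neg}\varphi(w)$ for all $w\in V$.*

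*Proof.* We argue by induction on $\dim V$, the case $V=\{0\}$ being trivial. Replace $H$ by $H\times U(1)$, where the circle acts by scalars, and extend $q$ so that it ignores the new component. This leaves $\varphi$ unchanged, and every nonzero point now has an orbit of positive dimension.

Both sides of the inequality are homogeneous of degree two. If it fails, there are unit vectors $w_k\to\bar w$ such that

$$Q(w_k)\ne0,\qquad \operatorname{neg}\varphi(w_k)/\|Q(w_k)\|\to0. \tag{3.5}$$

Then $\nabla^2\varphi(\bar w)$ is positive semidefinite, and Lemma 3.5(b) gives $Q(\bar w)=0$.

*Step 1: the gradient is also $o(\|Q(w_k)\|)$.* Fix $a>0$ such that $\sum_l\lambda_lA_l$ has operator norm at most $a\|\lambda\|$ for all $\lambda$. Let $\|w\|=1$ and $\lambda=Q(w)\ne0$. We have $DQ(w)(\mathrm iw)=0$. By the invariance of $\varphi$, we also have

$$DQ_l(w)(\mathrm iAw)=-\langle \mathrm iA_lw,\nabla\varphi(w)\rangle=0 .$$

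Put $t=1/(a\|\lambda\|)$ and $d=\mathrm i(w-tAw)$. Then $DQ(w)d=0$ and $\|d\|\leqslant2$. Since $\langle Aw,w\rangle=\|\lambda\|^2$, formula (3.2) gives

$$-2\operatorname{neg}\varphi(w)\leqslant\langle Ad,d\rangle=\|\lambda\|^2-2t\|Aw\|^2+t^2\langle A^2w,Aw\rangle\leqslant\|\lambda\|^2-t\|Aw\|^2 .$$

Therefore

$$\frac{\|\nabla\varphi(w)\|^2}{\|Q(w)\|^2}\leqslant4a\Big(\|Q(w)\|+\frac{2\operatorname{neg}\varphi(w)}{\|Q(w)\|}\Big).$$

Together with (3.5) and $Q(w_k)\to0$, this shows that

$$R_\varphi(w_k)/\|Q(w_k)\|\to0. \tag{3.6}$$

*Step 2: the induction hypothesis.* Apply Lemma 3.2 at $\bar w$ to write $\varphi=\frac12\|u\|^2+\varphi'(w')$, where $\varphi'$ is a model energy on a space of smaller dimension. By Lemmas 3.5(a) and 3.2(a), $\varphi'$ has a qualified zero. Hence

$$\sqrt{2\varphi}\leqslant\|u\|+C'\operatorname{neg}\varphi'(w'). \tag{3.7}$$

In the Euclidean metric of these coordinates, $\|u\|\leqslant\|\nabla\varphi\|$ and $\operatorname{neg}\varphi'=\operatorname{neg}\varphi$. By Remark 2.3, $\|Q\|\leqslant C''R_\varphi$ near $\bar w$ in the original metric. This contradicts (3.6). $\square$

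*Proof of Theorem 3.1.* (i) Put $\alpha=J(x)$. In the coordinates of Proposition 2.7,

$$\Phi=q(\alpha)+Dq(\alpha)\nu+Dq(\alpha)J_V(w)+q(\nu+J_V(w)).$$

The second term vanishes because $x$ is critical. For $\nu=0$, the third term is quadratic in $w$ and the fourth is quartic. As the Hessian is positive semidefinite, the third term is nonnegative. Hence $x$ is a local minimizer.

Since $\Phi=q\circ\psi$ and $\psi$ is open onto its image, $\psi(x)$ is a local minimizer of the convex function $q$ on the convex set $\psi(M)$. It is therefore a global one.

(ii) The set $Z=\Phi^{-1}(0)$ is connected by Proposition 2.8. Let $Z'\subset Z$ be the closure of the set of qualified zeros, and let $x\in Z'$. The model energy at $x$ has a qualified zero, by Lemma 3.2(a). By Lemma 3.5(a), $Z'$ then contains a neighborhood of $x$ in $Z$. Thus $Z'$ is nonempty, open and closed in $Z$, so $Z'=Z$.

Proposition 3.6 now applies to the model energy at every zero. As in (3.7), it gives $\sqrt\Phi\leqslant CR_\Phi$ near that zero. At all other points $R_\Phi>0$ by (i), and the inequality holds locally by continuity. A finite covering completes the proof. $\square$

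## 4. Relation between the Slater condition and other constraint qualifications

**Assumption A.** In the results of Sections 4 and 5, $(X,h,g)$ is a moment system.

**Definition 4.1.** A *Slater point* is a point $\bar x\in\Omega$ with $g(\bar x)<0$ at which Abadie's condition holds.

It suffices that $g(\bar x)<0$ and that $Dh$ have constant rank on $X$ near the feasible point $\bar x$. In Example 2.5(a), any feasible chain whose links are not all parallel is a Slater point. In Example 2.5(d), so is $(A,0)$ when $A$ has distinct eigenvalues.

Near a zero $(\bar x,\bar s)$ of $\Psi$ with $g(\bar x)<0$, the functions $x$, $t_j=g_j(x)+|s_j|^2$ and $\arg s_j$ are coordinates, and

$$\Psi=\tfrac12\|h(x)\|^2+\tfrac12\|t\|^2. \tag{4.1}$$

Hence this zero is qualified if and only if $\bar x$ is a Slater point. Theorem 3.1, Lemma 2.9 and Remark 2.3 now give the following.

**Corollary 4.2.** *If $R_\Psi(x,s)=0$, then $x$ globally minimizes $\mathcal P$ on $X$. If a Slater point exists, then on each compact subset of $\hat X$ we have $\|\hat h\|\leqslant CR_\Psi$ for some $C$.*

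Under strict feasibility of the inequalities, any constraint qualification that holds throughout $\Omega$ produces a Slater point.

**Proposition 4.3.** *Suppose that some feasible point satisfies $g<0$, and that for every $C^2$ objective all local minimizers of (1.1) are KKT points. Then a Slater point exists. The second hypothesis holds, in particular, if Guignard's condition holds throughout $\Omega$.*

*Proof.* Among the zeros $(x,s)$ of $\Psi$ with $g(x)<0$, choose one at which $\nabla^2\Psi$ has the largest rank. By Lemmas 2.9 and 3.2(c), $\Psi^{-1}(0)$ is a submanifold near that point. By (4.1), $\Omega$ is a submanifold near $x$.

If $x$ were not a Slater point, there would be $d\in\ker Dh(x)\setminus T_\Omega(x)$. Choose a smooth $f$ that vanishes on $\Omega$ near $x$ and has $Df(x)d\ne0$. Then $x$ is a local minimizer but not a KKT point, a contradiction. $\square$

The Slater condition does not imply that the usual constraint qualifications hold at other points.

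**Example 4.4** (equal-norm tight frames). Let $0<r<N$, $X=\{x\in\mathbb C^{N\times r}:x^*x=I\}$ and $h_i(x)=(xx^*)_{ii}-r/N$. The gradient of $\lambda^th$ vanishes at $x$ exactly when $\operatorname{Diag}(\lambda)$ commutes with $xx^*$. If $x$ consists of the first $r$ columns of the unitary Fourier matrix, all superdiagonal entries of $xx^*$ are nonzero. Then $Dh(x)$ has its largest possible rank $N-1$, so $x$ is a Slater point.

If $\gcd(N,r)>1$, there are also feasible points with $xx^*=P_1\oplus P_2$ block diagonal. Let $\lambda$ be the indicator vector of the first block, so that $\nabla(\lambda^th)(x)=0$. Rotate a unit vector of $\operatorname{Im}P_1$ through an angle $t$ toward a unit vector of $\ker P_2$. The initial velocity $d$ of this curve lies in $\ker Dh(x)$, while $\lambda^th=-\sin^2t$ along it. Thus $\nabla^2(\lambda^th)(x)[d,d]\ne0$, which shows that $d\notin T_\Omega(x)$.

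Abadie's condition therefore fails at $x$. So does the error bound, and so do quasi-normality, AKKT regularity and PAKKT regularity, by [9, Theorems 4.4, 4.7 and 4.8].

## 5. An augmented Lagrangian method for moment systems

We use the safeguarded method of [1, 9] with a curvature test of the kind introduced in [2]. Its subproblems minimize over $X$ the function

$$L(x,\lambda,\mu,\rho)=f(x)+\frac\rho2\Big\|h(x)+\frac\lambda\rho\Big\|^2+\frac\rho2\Big\|\Big(g(x)+\frac\mu\rho\Big)_+\Big\|^2 .$$

The method uses neither the group nor the slack variables.

**Algorithm 1.** Fix $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, $\Theta>0$, a nonempty bounded set $\mathcal B\subset\mathbb R^m\times\mathbb R^p_+$, and positive tolerances $\epsilon_k\to0$. For $k=1,2,\dots$, do the following.

*Step 1.* Choose $(\bar\lambda^k,\bar\mu^k)\in\mathcal B$, for example by projecting the previous multipliers onto a box.

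*Step 2.* Find $x^k\in X$ such that, with

$$\lambda^k=\bar\lambda^k+\rho_kh(x^k),\quad \mu^k=(\bar\mu^k+\rho_kg(x^k))_+,\quad I_k=\{j:\bar\mu^k_j+\rho_kg_j(x^k)\geqslant-\epsilon_k\},$$

we have

$$\|\nabla\mathcal L(x^k,\lambda^k,\mu^k)\|\leqslant\epsilon_k \tag{5.1}$$

and, for all $d\in T_X(x^k)$,

$$\nabla^2\mathcal L(x^k,\lambda^k,\mu^k)[d,d]+\rho_k\|Dh(x^k)d\|^2+\rho_k\sum_{j\in I_k}(Dg_j(x^k)d)^2\geqslant-\Theta\|d\|^2. \tag{5.2}$$

*Step 3.* Put $\sigma^k=\max\{g(x^k),-\bar\mu^k/\rho_k\}$ and $\Delta_k=\|(h(x^k),\sigma^k)\|_\infty$. If $k=1$ or $\Delta_k\leqslant\tau\Delta_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

The constant $\Theta$ may be arbitrarily large and need not decrease with $k$. Step 2 accepts every local minimizer $\bar x$ of the subproblem. Indeed, drop the positive part in the terms with $\bar\mu_j^k+\rho_kg_j(\bar x)\geqslant0$ and delete the other inequality terms. This gives a $C^2$ local majorant of $L$ that touches it at $\bar x$, so its Hessian is positive semidefinite there. By continuity, all points close enough to $\bar x$ are accepted too.

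We consider infinite sequences generated by Algorithm 1, and recall two standard facts.

- If $\{\rho_k\}$ is bounded, then $\Delta_k\to0$, so all limit points are feasible.
- If $x^k\to x^*$ along a subsequence and $g_j(x^*)<0$, then

$$\mu^k_j=0\quad\text{for all large $k$ in the subsequence.} \tag{5.3}$$

The second fact is clear when $\rho_k\to\infty$. Otherwise $\sigma_j^k\to0$ forces $\bar\mu^k_j\to0$ along the subsequence, and (5.3) follows.

**Lemma 5.1.** *Put $s_j^k=0$ for $j\in I_k$, and $s_j^k=(-g_j(x^k)-\bar\mu_j^k/\rho_k)^{1/2}$ otherwise. Along any subsequence on which $x^k$ is bounded, so are*

$$s^k,\qquad v^k:=(\lambda^k,\mu^k)-\rho_k\hat h(x^k,s^k),\qquad \rho_kR_\Psi(x^k,s^k).$$

*Proof.* The claim for $s^k$ follows from $\rho_k\geqslant\rho_1$. Each component of $v^k$ differs from the corresponding component of $(\bar\lambda^k,\bar\mu^k)$ by at most $\epsilon_k$.

Consider $F_k=f+(v^k)^t\hat h+\rho_k\Psi$ on $\hat X$. Since $\mu_j^ks_j^k=0$, its gradient at $(x^k,s^k)$ is $(\nabla\mathcal L(x^k,\lambda^k,\mu^k),0)$. Its Hessian in a direction $(d,e)$ equals

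$$\nabla^2\mathcal L(x^k,\lambda^k,\mu^k)[d,d]+2\sum_j\mu_j^k|e_j|^2+\rho_k\|D\hat h(x^k,s^k)(d,e)\|^2 .$$

This is at least the left side of (5.2), because $s_j^k=0$ for $j\in I_k$. Thus, at $(x^k,s^k)$,

$$\rho_kR_\Psi\leqslant R_{F_k}+R_{-f-(v^k)^t\hat h}\leqslant\epsilon_k+\Theta+R_{-f-(v^k)^t\hat h},$$

and the right side is bounded. $\square$

**Theorem 5.2.** *Every limit point of a sequence generated by Algorithm 1 globally minimizes $\mathcal P$ on $X$. In particular, it is feasible whenever $\Omega\ne\emptyset$.*

*Proof.* We may assume that $\rho_k\to\infty$. Given a limit point $x^*$, pass to a subsequence with $(x^k,s^k)\to(x^*,s^*)$. Lemma 5.1 gives $R_\Psi(x^*,s^*)=0$, and Corollary 4.2 applies. $\square$

We come to the main result.

**Theorem 5.3.** *Suppose that some feasible point satisfies $g<0$. (For $p=0$ this means $\Omega\ne\emptyset$.) The following statements are equivalent.*

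(a) *A Slater point exists.*

(b) *For every $C^2$ objective and every run of Algorithm 1, with any parameters, $(\lambda^k,\mu^k)$ is bounded along each convergent subsequence of $\{x^k\}$.*

(c) *For every $C^2$ objective and every such run, all limit points are KKT points.*

(d) *For every $C^2$ objective, all local minimizers of (1.1) are KKT points.*

*When they hold, $\|h(x^k)\|+\|g(x^k)_+\|=O(1/\rho_k)$ along every bounded subsequence.*

*Proof.* (a)⇒(b). Along a bounded subsequence, Corollary 4.2 and Lemma 5.1 give

$$\rho_k\|\hat h(x^k,s^k)\|\leqslant C\rho_kR_\Psi(x^k,s^k)=O(1).$$

Since $v^k$ is bounded, so is $(\lambda^k,\mu^k)$. The last assertion of the theorem follows from $\mathcal P(x^k)\leqslant\Psi(x^k,s^k)$.

(b)⇒(c). Limit points are feasible by Theorem 5.2. Extract a convergent subsequence of multipliers, and pass to the limit in (5.1) and (5.3).

(c)⇒(d). Let $x^*$ minimize $f$ on $\Omega\cap U$, with $U$ a neighborhood of $x^*$. Take a smooth function $\chi\geqslant0$ with compact support in $U$ that equals $1$ near $x^*$, and put

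$$\tilde f(x)=\chi(x)(f(x)-f(x^*))+\|x-x^*\|^2 .$$

This function is coercive, has the same gradient as $f$ at $x^*$, and is positive on $\Omega\setminus\{x^*\}$. Run Algorithm 1 for $\tilde f$ with $\mathcal B=\{0\}$, taking global minimizers of the subproblems. Comparison with $x^*$ gives $\tilde f(x^k)\leqslant0$, so the sequence is bounded. Its limit points are feasible, hence equal to $x^*$. By (c), $x^*$ is a KKT point.

(d)⇒(a). This is Proposition 4.3. $\square$

Another property of convex programs carries over, although the error bound may fail.

**Corollary 5.4.** *Suppose that $X$ is compact and a Slater point exists. For each $C^2$ objective, with optimal value $f^*$, there is $C$ such that $f(x)+C\|(h(x),g(x)_+)\|\geqslant f^*$ for all $x\in X$.*

*Proof.* For $\rho>0$, let $v(\rho)=\min_{\hat X}(f+\rho\Psi)$. The minimizers satisfy $|s_j|^2=(-g_j(x))_+$, so they lie in a fixed compact set. At each of them $\rho R_\Psi\leqslant R_{-f}$, and Corollary 4.2 gives $\Psi\leqslant C_1/\rho^2$. Hence $v(2\rho)\leqslant v(\rho)+C_1/\rho$. By compactness, $v(\rho)\to f^*$ as $\rho\to\infty$. Summing, we obtain

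$$f^*\leqslant v(\rho)+2C_1/\rho\leqslant f(x)+\rho\mathcal P(x)+2C_1/\rho .$$

Taking the infimum over $\rho$ proves the claim. $\square$

For abelian systems, geometric stationarity needs no Slater point.

**Theorem 5.5.** *Suppose that the system is abelian and $\Omega\ne\emptyset$. Then every limit point $x^*$ of Algorithm 1 is feasible and Bouligand stationary. In particular, it is a KKT point if Guignard's condition holds at $x^*$.*

*Proof.* Feasibility follows from Theorem 5.2. A unitary representation of a torus is a sum of complex lines. By Proposition 2.7, there are therefore coordinates $(y,\nu,w)$ on $X$, centered at $x^*$, and $\alpha_l\in\mathfrak k^*$ such that

$$J\circ\pi=J(\pi(x^*))+\nu+\sum_l|w_l|^2\alpha_l .$$

Work along a subsequence $x^k=(y^k,\nu^k,w^k)\to x^*$. Put $\xi^k=\sum_i\lambda_i^k\xi_i+\sum_j\mu_j^k\zeta_j$ and $a_l^k=\langle\alpha_l,\xi^k\rangle$. Up to a constant, the Lagrangian is $f+\langle\nu,\xi^k\rangle+\sum_la_l^k|w_l|^2$. By (5.1),

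$$D_yf(x^*)=0,\qquad \xi^k|_E\to-D_\nu f(x^*),\qquad 2a_l^kw_l^k\to-\nabla_{w_l}f(x^*). \tag{5.4}$$

Apply (5.2) to a unit vector of the $w_l$-plane orthogonal to $w_l^k$. All constraint differentials vanish on this vector, and the coordinate Hessian of the Lagrangian differs from the Riemannian one by $O(\epsilon_k)$. It follows that $a_l^k\geqslant-C$ for some $C\geqslant0$ independent of $k$.

Fix a feasible point $x=(y,\nu,w)$ in the chart. By (5.3), for large $k$,

$$\langle\nu,\xi^k\rangle+\sum_la_l^k|w_l|^2=\sum_j\mu_j^k\big(g_j(x)-g_j(x^*)\big)\leqslant0. \tag{5.5}$$

Taking limits gives $D_\nu f(x^*)\nu\geqslant-C\|w\|^2$. If $w_l\ne0$, then (5.5) also bounds $a_l^k$ from above, and (5.4) gives $\nabla_{w_l}f(x^*)=0$. Hence $Df(x^*)(y,\nu,w)\geqslant-C\|w\|^2$ for every feasible point in the chart. Dividing by $\|(y,\nu,w)\|$ and letting $x\to x^*$ proves the theorem. $\square$

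Neither the curvature test nor Assumption A can be omitted from Theorem 5.3.

**Example 5.6.** (a) Let $X=\mathbb C^2$, $h(z)=|z_1|^2-|z_2|^2$ and $f(z)=|z_2|^2-\operatorname{Re}z_1$. This is an abelian moment system, and $(1,1)$ is a Slater point. Condition (5.1) holds at $x^k=(t_k,0)$, where $t_k>0$ solves $2t(\bar\lambda^k+\rho_kt^2)=1$. A bounded penalty sequence would force $t_k\to0$, contrary to this equation. So $\rho_k\to\infty$, and $x^k$ tends to the origin, which is not a KKT point.

(b) Let $X=\mathbb R^2$, $h(x)=x_1x_2$ and $f(x)=-x_2$. Guignard's condition holds throughout $\Omega$, and every nonzero feasible point is a Slater point. Take $\mathcal B=\{0\}$, $\tau=0$, $\rho_1=1$, $\Theta=3$ and $\epsilon_k=\rho_k^{-2/5}$. At $x^k=(\rho_k^{-1/5},\rho_k^{-3/5})$, the gradient of $L$ is $(\rho_k^{-2/5},0)$ and its Hessian is

$$\begin{pmatrix}\rho_k^{-1/5}&2\rho_k^{1/5}\\2\rho_k^{1/5}&\rho_k^{3/5}\end{pmatrix}\succeq-3\rho_k^{-1/5}I .$$

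This run of Algorithm 1 converges to the origin, which is not a KKT point. For complementarity constraints, the known guarantee for second-order methods is the weaker property of M-stationarity [6].

## 6. Prescribed row norms on Stiefel manifolds

In this section $p=0$ and

$$X=\{x\in\mathbb F^{N\times r}:x^*x=I\},\qquad h(x)=\operatorname{diag}(xx^*)-b,\qquad\textstyle\sum_ib_i=r .$$

For $\mathbb F=\mathbb C$, the idea of Lemma 3.3 gives an explicit bound at every iteration.

**Theorem 6.1.** *Let $\mathbb F=\mathbb C$ and $\delta\leqslant b_i\leqslant1-\delta$ for all $i$, with $\delta>0$. Suppose that $\nabla^2f\preceq\Lambda I$ on $X$. Then every iterate of Algorithm 1 satisfies*

$$\|\lambda^k-\bar\lambda^k\|_1=\rho_k\|h(x^k)\|_1\leqslant\frac r\delta\big(\Lambda+\Theta+4\|\bar\lambda^k\|_\infty\big).$$

*Proof.* Let $x,z\in X$. Multiplying $z$ by a diagonal unitary matrix on the left and a unitary matrix on the right does not change $h(z)$. Choose these matrices so as to maximize $\langle x,z\rangle$. Then $x^*z$ is Hermitian and $zx^*$ has real diagonal. Consequently, the curve $y(t)=x\cos t+\mathrm iz\sin t$ lies in $X$, and

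$$h(y(t))=h(x)\cos^2t+h(z)\sin^2t .$$

In particular, $h(X)+b$ is convex. It contains the $0$–$1$ vectors with $r$ ones, hence every vector of $[0,1]^N$ with sum $r$.

The curve is a geodesic, since $y''=-y$ is normal to $X$. Also $\|y'(0)\|^2=r$ and $Dh(x)y'(0)=0$. For $x=x^k$, condition (5.2) therefore yields

$$(\lambda^k)^t\big(h(x^k)-h(z)\big)\leqslant r(\Lambda+\Theta)/2\qquad\text{for all }z\in X .$$

Let $e$ be the sign vector of $h(x^k)$, and let $\bar e$ be the mean of its entries. Choose $z$ with $h_i(z)=-\frac\delta2(e_i-\bar e)$. The entries of $h(x^k)$ sum to zero, and $\|h(x^k)-h(z)\|_1\leqslant2r$. Hence the left side is at least $\frac\delta2\rho_k\|h(x^k)\|_1-2r\|\bar\lambda^k\|_\infty$. $\square$

Example 2.5 does not cover $\mathbb F=\mathbb R$. An index count in the spirit of [8] handles this case under a restriction on $b$, which includes equal-norm tight frames with $N>2r$.

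**Theorem 6.2.** *Let $\mathbb F=\mathbb R$ and $0<b_i<\frac12$ for all $i$. Then, for every $C^2$ objective, the multipliers of Algorithm 1 are bounded and all limit points are KKT points.*

*Proof.* It suffices to show that $\rho_k\|h(x^k)\|$ is bounded. Suppose that it tends to infinity along a subsequence on which $x^k\to x$ and $h(x^k)/\|h(x^k)\|\to e$. The unit vector $e$ has zero sum. By (5.1), $\nabla(e^th)(x)=0$, so $\operatorname{Diag}(e)$ commutes with $P=xx^t$.

After a permutation, write $P=P_1\oplus\dots\oplus P_\ell$ with indecomposable blocks. A diagonal matrix commutes with $P$ exactly when it is scalar on each block. Hence $\operatorname{rank}Dh(x)=N-\ell$, the vector $e$ takes a single value $e_\alpha$ on block $\alpha$, and $\ell\geqslant2$. Let $r_\alpha$ and $n_\alpha$ be the rank and the nullity of $P_\alpha$.

For $e_\alpha>e_\beta$, let $u$ and $v$ run through orthonormal bases of $\operatorname{Im}P_\alpha$ and $\ker P_\beta$. The tangent vectors $vu^tx$ lie in $\ker Dh(x)$, because $u$ and $v$ have disjoint supports. They are orthonormal eigenvectors of $\nabla^2(e^th)(x)$, with eigenvalues $2(e_\beta-e_\alpha)<0$. Thus this Hessian is negative definite on a subspace $S\subset\ker Dh(x)$ with

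$$\dim S=\sum_{e_\alpha>e_\beta}r_\alpha n_\beta .$$

Suppose first that $h(x)\ne0$. Dividing (5.2) by $\rho_k$ and taking limits shows that $\nabla^2(e^th)(x)$ is positive semidefinite on $\ker Dh(x)$. So $S=\{0\}$. With $\theta=\max\{e_\alpha:r_\alpha>0\}$, it follows that $P_{ii}=0$ when $e_i>\theta$ and $P_{ii}=1$ when $e_i<\theta$. Then

$$\|h(x)\|=e^th(x)=\sum_i(e_i-\theta)(P_{ii}-b_i)\leqslant0,$$

a contradiction.

Suppose now that $h(x)=0$. Then $r_\alpha$ is the sum of the $b_i$ over block $\alpha$, so $1\leqslant r_\alpha<n_\alpha$. At least $\ell-1$ pairs satisfy $e_\alpha>e_\beta$, whence $\dim S\geqslant2(\ell-1)$.

Along a further subsequence, $\ker Dh(x^k)$ converges to a subspace $W\subset\ker Dh(x)$. Since $\operatorname{rank}Dh(x^k)\leqslant N-1$, the codimension of $W$ in $\ker Dh(x)$ is at most $\ell-1$. Thus $W\cap S\ne\{0\}$. But restricting (5.2) to $\ker Dh(x^k)$ and dividing by $\rho_k\|h(x^k)\|$ shows that $\nabla^2(e^th)(x)$ is positive semidefinite on $W$. This is again a contradiction. $\square$

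## 7. Conclusions

For moment systems, an augmented Lagrangian method with a curvature test needs no hypothesis at its limit points. They minimize the infeasibility globally, and a single Slater point makes all of them KKT points, even where Abadie's condition and the error bound fail. When the inequalities are strictly feasible, no weaker hypothesis can give this conclusion for all objectives.

The results concern stationarity of limit points. They do not assert global optimality for $f$, and they do not cover arbitrary constraints on a Stiefel or Grassmann manifold. The constant in Theorem 3.1(ii) comes from a compactness argument, and an explicit estimate for nonabelian groups remains open. So does a general theory for real forms of moment systems, whose possibilities and limits are illustrated by Theorem 6.2 and Example 5.6(b).
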